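\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cx}{\mathbb C}
\newcommand{\LL}{\mathscr L}
\newcommand{\CC}{\mathscr C}
\newcommand{\JJ}{\mathscr J}
\newcommand{\PP}{\mathcal P}
\newcommand{\oN}{\mathsf N}
\newcommand{\oQ}{\mathsf Q}
\newcommand{\oS}{\mathsf S}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Invariance of closed measures has no Lagrangian-independent variational
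characterization in dimension at least two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'ios-Zertuche characterized the measures invariant under an Euler--Lagrange flow,
among closed measures with closed velocities, as those that are critical for a certain
class of variations. Unlike the class in Hamilton's principle, it depends on the
Lagrangian.

We determine what is left without this dependence. Take a translation-invariant measure
over a torus of dimension at least two, whose velocities have a positive analytic
density on a strictly convex analytic body. We prove that every variation that is
critical for all the Tonelli Lagrangians preserving this measure is a limit of classical
variations, induced by vector fields on space-time. Such variations detect only the
balance of momentum and energy, which does not imply invariance.

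The proof rests on a solution of the inverse problem for measures: every closed measure
with a positive analytic density on an analytic bundle of balls is, for a short time,
invariant under the flow of some Tonelli Lagrangian.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $M=\R^n/2\pi\Z^n$ and $I=[0,t_0]$. A positive, compactly-supported measure $\mu$ on
$TM\times I$ is \emph{closed} if
\[\int(\phi_t+v\cdot\phi_x)\,d\mu(x,v,t)=0\]
for every smooth $\phi(x,t)$ that vanishes near $t=0$ and $t=t_0$. Closed measures
generalize curves. Their use in minimizing the action $\int L\,d\mu$ in Mather's theory
goes back to Ma\~n\'e \cite{mane} and Bangert \cite{bangert}; see also \cite{bernard}.

Hamilton's principle identifies all the orbits of a Lagrangian, minimizing or not, as
critical curves, and one class of variations serves for all Lagrangians. Answering a
question of Abbondandolo, R\'ios-Zertuche \cite[Theorem 3]{rz} found a counterpart for
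measures. A measure is invariant under the Euler--Lagrange flow of $L$ exactly when it
has \emph{closed velocities} and is critical for the \emph{exact horizontal variations}.
These are generated by the fields $F(x,v,t)$ such that $L_{vv}F$ is a closed form on
each fibre, so they change with $L$. He also showed that the fields $F(x,t)$ are too few
\cite[\S3.6]{rz}. We ask whether some other class, chosen without looking at $L$, can
replace the exact horizontal variations.

\begin{defn}\label{def:universal}
Let $\LL(\mu)$ be the set of Tonelli Lagrangians whose Euler--Lagrange flow preserves
$\mu$. A compactly-supported distribution $\eta$ on $TM\times I$ is \emph{universal} at
$\mu$ if $\langle\eta,L\rangle=0$ for all $L\in\LL(\mu)$.
\end{defn}

As in \cite{rz}, a variation $(\mu_s)_s$ is identified with the distribution
$d\mu_s/ds|_{s=0}$. If a class of variations of $\mu$ is independent of $L$, and
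invariance implies criticality, then all its members are universal. We put no
restriction on their order, or on the way they depend on $\mu$.

The classical examples are the \emph{point variations}, obtained by moving $\mu$ with
the flow of a compactly-supported vector field on $M\times(0,t_0)$; see
\eqref{eq:point}. Let $\CC(\mu)$ be the space of all $L\in C^\infty(TM\times I)$ that
they annihilate. It is defined by $n+1$ linear equations on $M\times I$, the balance laws
of momentum and energy, whereas invariance is a nonlinear equation on $TM\times I$. Our
main result is that, for a large family of measures, this nonlinear equation has no other
linear consequence.

\begin{defn}\label{def:analytic}
Let $B$ be the closed unit ball of $\R^n$. A measure is \emph{analytic} if it is the
image of $\rho(x,q,t)\,dx\,dq\,dt$ under a map $(x,q,t)\mapsto(x,V(x,q,t),t)$, where
$\rho>0$ and $V$ are real-analytic near $M\times B\times I$ and each $V(x,\cdot,t)$ is
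an embedding of $B$. It is \emph{homogeneous} if $\rho$ and $V$ depend only on $q$. It
then has the form $\nu(v)\,dx\,dv\,dt$ on $M\times\Omega\times I$, where $\Omega=V(B)$.
\end{defn}

Homogeneous measures are invariant for the free particle $L_0=\frac12|v|^2$. The
simplest one is the Liouville measure on the unit ball bundle.

\begin{thm}\label{thm:main}
Let $n\geq2$, and let $\mu$ be a homogeneous analytic measure with $\Omega$ strictly
convex. For every neighbourhood $\mathcal N$ of $L_0$ in $C^\infty(TM\times I)$,
\[\overline{\operatorname{span}}\,\big(\LL(\mu)\cap\mathcal N\big)=\CC(\mu).\]
In particular, the universal distributions at $\mu$ form the weak* closure of the space
of point variations.
\end{thm}

The proof is in Section \ref{sec:rigidity}. Together with Example \ref{ex:critical} it
gives:

\begin{coro}\label{coro:main}
Under the same hypotheses there are Tonelli Lagrangians, arbitrarily close to $L_0$,
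that do not preserve $\mu$ although they are annihilated by every universal distribution
at $\mu$. Thus no class of variations independent of the Lagrangian characterizes the
invariance of $\mu$.
\end{coro}

Some hypothesis on the dimension and on the fibres is needed. A measure with closed
velocities does have a Lagrangian-independent characterization when $n=1$, and also when
its fibres have zero length (Proposition \ref{prop:positive}). The elementary Example
\ref{ex:circle} shows that this can already fail when the fibres are circles.

To prove Theorem \ref{thm:main} we must produce many Lagrangians that preserve one given
measure. They come from a version with parameters of the following result, proved in
Section \ref{sec:existence}.

\begin{thm}\label{thm:inverse}
Let $n\geq1$, let $\mu$ be an analytic closed measure, and let $\bar L$ be an analytic
Tonelli Lagrangian. There are $\delta>0$ and a Tonelli Lagrangian on
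$TM\times[0,\delta]$ that equals $\bar L$ at $t=0$ and whose Euler--Lagrange flow
preserves the restriction of $\mu$ to $0\leq t\leq\delta$.
\end{thm}

This limits another possible improvement of \cite{rz}. One might try to replace closed
velocities by a stronger condition, local in time and shared by the invariant measures
of all Lagrangians. No such condition can exclude an analytic closed measure.

In the classical inverse problem the accelerations are prescribed, and there are local
obstructions as soon as $n=2$ \cite{douglas}. A measure leaves the accelerations partly
free. It is classical that $\det L_{vv}$ is a Jacobi multiplier \cite{whittaker}, so near
an interior point of the support it is enough to solve a Monge--Amp\`ere equation. The
point of Theorem \ref{thm:inverse} is that whole fibres are treated, so that the boundary
of the support is invariant too.

Theorem \ref{thm:main} is then obtained by differentiating the relation
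$\langle\eta,L\rangle=0$ twice along families in $\LL(\mu)$. This use of higher
linearizations is familiar from inverse problems for nonlinear equations \cite{klu}. One
of our two directions is a Lagrangian with straight extremals, of the kind found by Hamel
\cite{hamel}. The other is controlled by a duality argument of Runge type, as in
\cite{lax}.

\begin{rmk}
We do not know whether Theorem \ref{thm:main} holds for all analytic closed measures that
are invariant for some Lagrangian. Nor do we know whether Theorem \ref{thm:inverse} holds
for smooth densities, or for long times. The standard results that we use are stated in
Appendix \ref{sec:previous}.
\end{rmk}

\section{Universal variations}

\subsection{Setting}

A \emph{Tonelli Lagrangian} is a smooth function on $TM\times I$ that is superlinear in
$v$, has $L_{vv}>0$, and has orbits defined on all of $I$. A compactly-supported,
$C^2$-small perturbation of such a function is again Tonelli. \emph{Test functions} and
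\emph{test fields} are smooth and vanish near $t=0$ and $t=t_0$. We write
\[T=\partial_t+v\cdot\nabla_x,\qquad EL=L_x-TL_v,\qquad X_L=L_{vv}^{-1}EL,\]
so that the Euler--Lagrange vector field is $T+X_L\cdot\nabla_v$.

We recall some notions from \cite[\S\S3.3--3.4]{rz}. A \emph{second derivative} of $\mu$
is a field $C\in L^1(\mu;\R^n)$ with $\int(Tf+C\cdot f_v)\,d\mu=0$ for all test functions
$f(x,v,t)$. The measure has \emph{closed velocities} if it has a second derivative, and it
is \emph{invariant} for $L$ if $X_L$ is one. A test field $F(x,v,t)$ and a second
derivative $C$ define the \emph{horizontal variation}
\begin{equation}\label{eq:horizontal}
\langle\eta_{F,C},L\rangle=\int\big[F\cdot L_x+(TF+F_vC)\cdot L_v\big]d\mu
=\int F\cdot(EL-L_{vv}C)\,d\mu .
\end{equation}

The \emph{point variation} induced by a test field $(P,\tau)$ on $M\times I$ is
\begin{equation}\label{eq:point}
L\mapsto\int\big[L_x\cdot P+L_t\tau+L_v\cdot(TP-v\,T\tau)+L\,T\tau\big]d\mu .
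\end{equation}
For $\tau=0$ these are the velocity-independent variations of \cite{rz}. Apply the
definition of $C$ to $f=\tau L$. This shows that \eqref{eq:point} equals $\eta_{F,C}$
with $F=P-\tau v$, for every second derivative $C$. Taking $C=X_L$, we get
$\LL(\mu)\subset\CC(\mu)$.

Suppose that $\mu$ is homogeneous, so that $C=0$ is a second derivative. Then
$L\in\CC(\mu)$ if, and only if,
\begin{equation}\label{eq:balance}
\int_\Omega EL\,\nu\,dv=0\quad\text{and}\quad\int_\Omega v\cdot EL\,\nu\,dv=0
\qquad\text{for all }(x,t).
\end{equation}
Call a field $Z$ on $\Omega$ \emph{solenoidal} if it is tangent to $\partial\Omega$ and
$\dv(\nu Z)=0$, that is, if it is orthogonal to all gradients in $L^2(\nu\,dv)$. A
Tonelli Lagrangian belongs to $\LL(\mu)$ if, and only if, $X_L(x,\cdot,t)$ is solenoidal
for all $(x,t)$.

\subsection{Examples}

\begin{example}\label{ex:critical}
Let $\mu$ be homogeneous. Choose a smooth function $h(v)\not\equiv0$, supported in the
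interior of $\Omega$, that satisfies the $n+1$ linear conditions
$\int\nabla h\,\nu\,dv=0$ and $\int v\cdot\nabla h\,\nu\,dv=0$. For small
$\varepsilon\neq0$, the Lagrangian $L=L_0+\varepsilon t\,h(v)$ is Tonelli and
$EL=-\varepsilon\nabla h$. Hence $L\in\CC(\mu)$. But $L\notin\LL(\mu)$, because
\[\int X_L\cdot\nabla h\,\nu\,dv
=-\varepsilon\int\nabla h\cdot L_{vv}^{-1}\nabla h\,\nu\,dv\neq0.\]
So Corollary \ref{coro:main} follows from Theorem \ref{thm:main}.
\end{example}

\begin{prop}\label{prop:positive}
Let $\mu$ have closed velocities. Assume that $n=1$, or that $\mu$ is concentrated on a
Borel set that meets each fibre $T_xM\times\{t\}$ in a set of zero one-dimensional
Hausdorff measure. Then a Tonelli Lagrangian belongs to $\LL(\mu)$ if, and only if, it is
annihilated by all horizontal variations.
\end{prop}

\begin{proof}
Let $C,C'$ be second derivatives, and disintegrate $\mu$ into fibre measures $\mu_{x,t}$.
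Test with $f=\phi(x,t)h(v)$, for $h$ in a countable dense set. This shows that
$(C-C')\mu_{x,t}$ is divergence-free for almost all $(x,t)$ with $0<t<t_0$. This vector
measure vanishes: for $n=1$ because it has compact support, and in the other case by
Theorem \ref{thm:other}(2). So the second derivative is unique on $0<t<t_0$, and
invariance means that $X_L=C$ there almost everywhere. By \eqref{eq:horizontal}, this is
equivalent to $\langle\eta_{F,C},L\rangle=0$ for all $F$.
\end{proof}

\begin{example}\label{ex:circle}
Let $n\geq2$, and let $\mu$ be the product of $dx\,dt$ with arc length on the unit circle
of the $(v_1,v_2)$-plane. Take
\[L_1=\tfrac12|v|^2+\tfrac12v_2^2,\qquad L_2=\tfrac12|v|^2+v_2\sin x_1.\]
Then $X_{L_1}=0$ and $X_{L_2}=(v_2,-v_1,0,\dots,0)\cos x_1$, so both preserve $\mu$.
Their sum does not, since $X_{L_1+L_2}=(v_2/2,-v_1/3,0,\dots,0)\cos x_1$ is not tangent
to the circle. Yet every universal distribution annihilates $L_1+L_2$.
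\end{example}

\section{Lagrangians that preserve a given measure}\label{sec:existence}

\subsection{The equation}

Let $\mu$ and $\bar L$ be as in Theorem \ref{thm:inverse}. In this section we use the
coordinates $(x,q,t)$ of Definition \ref{def:analytic}. The symbols $\nabla$ and $\dv$
refer to $q$, and \emph{tangent} means tangent to $\partial B$. The second-order vector
field
\[D=\partial_t+V\cdot\nabla_x+\rho^{-1}Y\cdot\nabla\]
preserves $\mu$ provided that
\begin{equation}\label{eq:continuity}
Y\text{ is tangent},\qquad \dv Y=-\rho_t-\dv_x(\rho V).
\end{equation}
Closedness of $\mu$ says that the right-hand side has zero integral over $B$.

In these coordinates the momentum of a Lagrangian $L$ is $p=V_q^{-\top}\nabla L$, and $D$
is its Euler--Lagrange field if $Dp=\nabla_xL-V_x^\top p$. Put $L=\bar L+\ell$ and
multiply by $V_q^\top$. The result is
\begin{equation}\label{eq:EL}
\begin{gathered}
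\nabla\ell_t+a_0Y=G(\ell,Y),\\
G(\ell,Y)=g+\mathcal A\ell+\mathcal B(Y,\nabla\ell)
-\rho^{-1}(Y\cdot\nabla)\nabla\ell-t\,a_1Y .
\end{gathered}
\end{equation}
Here $a_0(x,q)+t\,a_1(x,q,t)=\rho^{-1}V_q^\top\bar L_{vv}V_q$, so $a_0$ is symmetric and
positive definite. The field $g$ is analytic. The term $\mathcal A\ell$ is linear in
$\nabla\ell$, $\nabla_x\ell$ and $\nabla_x\nabla\ell$, the term $\mathcal B$ is bilinear,
and both have analytic coefficients.

We solve \eqref{eq:continuity}--\eqref{eq:EL} by Cauchy's method of majorants. The system
is nonlocal in $q$, and we deal with this by expanding in polynomials on the whole ball.

\subsection{Majorants}

Let $\PP_d$ consist of the scalar, vector or matrix functions that are trigonometric
polynomials of degree at most $d$ in $x$ and polynomials of degree at most $d$ in $q$.
Fix an integer $m>n/2+1$, and put $\|u\|=\sup_x\|u(x,\cdot)\|_{H^m(B)}$. The letter $K$
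denotes constants independent of $d$; for instance, $\|uu'\|\leq K\|u\|\|u'\|$. Write the
Helmholtz decomposition on $B$ as $G=\nabla\oN G+\oQ G$, where $\oN G$ has zero mean and
$\oQ G$ is tangent and divergence-free.

\begin{lem}\label{lem:ball}
Let $u,G\in\PP_d$.
\begin{enumerate}
\item We have $\oN G\in\PP_{d+1}$, $\oQ G\in\PP_d$, and
$\|\oN G\|+\|\nabla\oN G\|+\|\oQ G\|\leq K\|G\|$. If $\int_Bu\,dq=0$, then $u=\dv W$ for
a tangent $W\in\PP_{d+1}$, linear in $u$, with $\|W\|\leq K\|u\|$.
\item If $Y$ is tangent, then $\|(Y\cdot\nabla)u\|\leq K(d+1)\|Y\|\|u\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The Laplacian maps the polynomials of degree at most $j+2$ onto those of degree at
most $j$. On the sphere, a polynomial of degree $j$ is a sum of homogeneous harmonic
polynomials of degrees at most $j$, and the normal derivative multiplies each of these by
its degree. So the Neumann problems in question have polynomial solutions of the stated
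degrees. The bounds are in Theorem \ref{thm:neumann}.

(2) For $|\alpha|\leq m$, the difference
$\partial^\alpha(Y\cdot\nabla u)-Y\cdot\nabla\partial^\alpha u$ is bounded in $L^2$ by
$K\|\nabla Y\|_{H^{m-1}}\|\nabla u\|_{H^{m-1}}$, since $m-1>n/2$. It remains to bound
$Y\cdot\nabla w$ in $L^2$ for a polynomial $w$ of degree at most $d$. Tangency gives
$|Y\cdot q|\leq K\|Y\|(1-|q|)$. The Cauchy--Schwarz inequality for the form $1-qq^\top$
then yields
\[|Y\cdot\nabla w|^2\leq\Big(|Y|^2+\frac{|Y\cdot q|^2}{1-|q|^2}\Big)
\big(|\nabla w|^2-|q\cdot\nabla w|^2\big),\]
and the first factor is at most $K\|Y\|^2$. The operator $-\dv((1-qq^\top)\nabla)$ is
symmetric on polynomials in $L^2(B)$, and it is triangular with respect to the degree,
with eigenvalues $j(j+n)$. Hence the integral of the second factor is at most
$d(d+n)\|w\|_{L^2}^2$.
\end{proof}

A \emph{majorant} is a series $\mathsf u(\zeta)=\sum\mathsf u_d\zeta^d$ with nonnegative
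coefficients and radius of convergence greater than $1$. We write $u\ll\mathsf u$ if
$u=\sum u_d$ with $u_d\in\PP_d$ and $\|u_d\|\leq\mathsf u_d$. We write
$Y\ll_{\rm tan}\mathsf Y$ if, in addition, all the pieces $Y_d$ are tangent. By Theorem
\ref{thm:polynomials}, such sums converge in $C^\infty$, and every analytic function has
a majorant. By the same theorem and Lemma \ref{lem:ball},
\begin{equation}\label{eq:rules}
\begin{gathered}
uu'\ll K\mathsf u\mathsf u',\qquad \nabla_xu\ll K\zeta\mathsf u_\zeta,\qquad
\oN G,\ \nabla\oN G\ll K\zeta\mathsf G,\\
\oQ G\ll_{\rm tan}K\mathsf G,\qquad
(Y\cdot\nabla)u\ll K\mathsf Y(\mathsf u+\zeta\mathsf u_\zeta)
\ \text{ if }Y\ll_{\rm tan}\mathsf Y .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:solver}
There are a linear operator $\oS$ and a majorant $\mathsf s$ with the following
properties. The field $\oS G$ is divergence-free, $\oQ(a_0\oS G-G)=0$, and
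$G\ll\mathsf G$ implies $\oS G\ll_{\rm tan}\mathsf s\,\mathsf G$.
\end{lem}

\begin{proof}
After multiplying $a_0$ by a constant, the matrix $b=1-a_0$ satisfies
$0\leq b\leq\theta<1$. We take $\oS=\sum_{j\geq0}(\oQ b)^j\oQ$. The series converges in
$L^2(B)$ and solves the equation, so only the majorant is in question.

For complex $z$ with $|z|>\theta$, consider the equation $(z-\oQ b)Z=R$ between tangent
divergence-free fields. It means that $Z=(z-b)^{-1}(R+\nabla f)$, where $f$ solves a
Neumann problem with coefficient $(1-b/z)^{-1}$. This matrix has positive-definite
Hermitian part. By Theorem \ref{thm:neumann} the resolvent exists in $H^m$, and it is
bounded uniformly in $x$ on the circle $|z|=(1+\theta)/2$. By Cauchy's formula, we can fix
$j$ such that $(\oQ b)^j$ has norm at most $1/4$.

Cut the expansion of $b$ at degree $d$, to get $b=b'+b''$ with $b'\in\PP_d$ and
$b''\ll\mathsf b''$, where $\mathsf b''(1)\to0$ as $d\to\infty$. For large $d$, the
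operator $(\oQ b')^j$ has norm at most $1/3$, so it multiplies majorants by
$\zeta^{jd}/3$. Each of the other terms in the expansion of $(\oQ b'+\oQ b'')^j$ contains
a factor $b''$. Hence, for large $d$, the operator $(\oQ b)^j$ multiplies majorants by a
majorant $\mathsf r$ with $\mathsf r(1)\leq1/2$. Then $(1-\mathsf r)^{-1}$ is again a
majorant, which gives $\mathsf s$. The pieces are tangent because $\oQ$ is applied last in
every term.
\end{proof}

\subsection{Existence}

\begin{prop}\label{prop:existence}
There is $\delta>0$, depending only on $\mu$ and $\bar L$, with the following property.
For every real function $\ell^0\in\bigcup_d\PP_d$ and all sufficiently small
$|\varepsilon|$, the system \eqref{eq:continuity}--\eqref{eq:EL} has a solution on
$M\times B\times[0,\delta]$ with $\ell|_{t=0}=\varepsilon\ell^0$. It is smooth in
$(\varepsilon,x,q,t)$.
\end{prop}

\begin{proof}
We extend the relation $\ll$ to power series in $(t,\varepsilon)$, coefficient by
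coefficient. Expand the right-hand side of \eqref{eq:continuity} into polynomial pieces,
and subtract from each piece its mean over $B$. These means add up to zero because $\mu$
is closed. Lemma \ref{lem:ball}(1) then gives a solution $W$ of \eqref{eq:continuity}, for
small $t$, that has a convergent majorant with tangent pieces. It suffices to solve
\begin{equation}\label{eq:fixed}
Y=W+\oS\big(G(\ell,Y)-a_0W\big),\qquad \ell_t=\oN\big(G(\ell,Y)-a_0Y\big).
\end{equation}
Indeed, the first equation gives \eqref{eq:continuity} and $\oQ(G-a_0Y)=0$, and then the
second gives \eqref{eq:EL}.

Put $\ell=\sum\ell_{ij}t^i\varepsilon^j$ and $Y=\sum Y_{ij}t^i\varepsilon^j$. Since
$\ell_{00}=0$, the terms of $G$ of total order $N$ involve only terms of $\ell$ of order
at most $N$ and terms of $Y$ of order less than $N$. So \eqref{eq:fixed} and the initial
condition determine all the coefficients recursively.

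Suppose that $\ell,\nabla\ell\ll\mathsf y$ and $Y\ll_{\rm tan}\mathsf y_t$, and put
$\mathsf w=\mathsf y+\zeta\mathsf y_\zeta$. By \eqref{eq:rules} and Lemma
\ref{lem:solver}, both right-hand sides in \eqref{eq:fixed}, and the gradient of the
second, are majorized by
\[\mathsf c(t,\zeta)\big(1+\mathsf w+\mathsf y_t(t+\mathsf w)\big),\]
the first one with tangent pieces. Here $\mathsf c$ has nonnegative coefficients, does not
depend on $\ell^0$, and converges for small $|t|$ and $|\zeta|\leq r$, with some $r>1$.
Multiplying $\ell^0$ by a small constant only rescales $\varepsilon$, so we may assume
that $\ell^0,\nabla\ell^0\ll(1-\zeta/r)^{-1}$. Now let $\mathsf y$ solve the scalar problem
\[\mathsf y_t=\frac{\mathsf c\,(1+\mathsf w)}{1-\mathsf c\,(t+\mathsf w)},\qquad
\mathsf y|_{t=0}=\frac{\varepsilon}{1-\zeta/r}.\]
At $t=\varepsilon=0$ we have $\mathsf w=0$. The Cauchy--Kovalevskaya theorem therefore
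applies at every point $(0,0,\zeta)$ with $|\zeta|<r$. By uniqueness and compactness,
$\mathsf y$ is holomorphic near a polydisc $|t|,|\varepsilon|\leq2\delta$,
$|\zeta|\leq r_1$, where $r_1>1$. This polydisc does not depend on $\ell^0$.

Induction on the total order shows that $\mathsf y$ has nonnegative coefficients, that
$\ell,\nabla\ell\ll\mathsf y$, and that $Y\ll_{\rm tan}\mathsf y_t$. So the series converge
in $C^\infty(M\times B)$ for $|t|,|\varepsilon|<2\delta$. After decreasing $\delta$ so that
the expansions of the coefficients converge too, their sums solve \eqref{eq:fixed}.
\end{proof}

To obtain a Lagrangian from $\ell$, we extend it in $q$ by Seeley's operator (Theorem
\ref{thm:other}(1)). We take its support in a slightly larger ball, on which the maps
$V(x,\cdot,t)$ are still embeddings. Then $\bar L+\ell$ is Tonelli whenever $\ell$ is small
enough in $C^\infty(M\times B)$, uniformly in $t$.

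\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Apply Proposition \ref{prop:existence} with $\ell^0=0$. As $\ell$ vanishes at $t=0$, it is
as small as needed after decreasing $\delta$.
\end{proof}

For homogeneous measures the restriction on time can be removed by scaling.

\begin{coro}\label{coro:families}
Let $\mu$ be a homogeneous analytic measure, and let $\ell^0\in\bigcup_d\PP_d$ be real.
There is a smooth family $L^\varepsilon\in\LL(\mu)$, defined on $TM\times I$ for small
$|\varepsilon|$, that equals $L_0$ at $\varepsilon=0$ and satisfies
$L^\varepsilon=L_0+\varepsilon\ell^0$ on $M\times\Omega\times\{0\}$.
\end{coro}

\begin{proof}
Take $\bar L=L_0$. Then $g=0$ and we can take $W=0$, so the solution vanishes at
$\varepsilon=0$. Choose an integer $N$ with $N\delta\geq t_0$, and let $\tilde\ell$ be the
solution with datum $\varepsilon\ell^0(Nx,q)$. The recursion commutes with translations,
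so $\tilde\ell$ has period $2\pi/N$ in each $x_i$. Put
$L^\varepsilon=L_0+\tilde\ell(x/N,q,t/N)$, extended as above. The rescaling divides $X_L$
by $N$, so this field remains solenoidal.
\end{proof}

\section{Characterization of the universal variations}\label{sec:rigidity}

From now on $\mu$ is as in Theorem \ref{thm:main}, and $\nabla$, $\dv$, $D^2$ refer to
$v$. Functions may be complex-valued, and all pairings are bilinear.

\subsection{The linearized equation}

For $k\in\Z^n$ and $h\in C^\infty(\Omega\times I)$ we have
$E(e^{ik\cdot x}h)=e^{ik\cdot x}E_kh$, where
\[E_kh=A_kh-\nabla h_t,\qquad A_kh=ikh-i(k\cdot v)\nabla h.\]
Let $\JJ_k$ be the space of those $h$ for which $E_kh$ is solenoidal at every time. It
contains the \emph{trivial} elements $(\partial_t+ik\cdot v)\phi(t)$, which are killed by
both $E_k$ and $D^2$.

A \emph{generalized field} is a continuous linear functional on
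$C^\infty(\Omega\times I;\Cx^n)$. We view it as a vector distribution supported in
$\Omega\times I$, using $\nu\,dv\,dt$ to identify functions with distributions. It is
\emph{potential} if it vanishes on the fields that are solenoidal at every time. A
potential field is curl-free in the interior of $\Omega$.

\begin{lem}\label{lem:linear}
\begin{enumerate}
\item Up to a trivial element, each $h\in\JJ_k$ is the image of $h(\cdot,0)$ under a fixed
continuous linear map $C^\infty(\Omega)\to\JJ_k$.
\item There is a continuous linear map $R_k$ from fields to functions with the following
property. If a continuous functional $\xi$ on $C^\infty(\Omega\times I)$ vanishes on
$\JJ_k$, then $F=\xi\circ R_k$ is potential and $\xi=F\circ E_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\oN_\nu Y$ be the function of zero $\nu$-mean for which $Y-\nabla\oN_\nu Y$ is
solenoidal. By Theorem \ref{thm:neumann}, $\oN_\nu A_k$ is bounded on $H^j(\Omega)$ for
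every $j\geq1$.

(1) By solving a scalar linear differential equation, choose $\phi$ with $\phi(0)=0$ so
that $\tilde h=h-(\partial_t+ik\cdot v)\phi$ has zero mean at every time. Then
$\tilde h_t=\oN_\nu A_k\tilde h$, and $\tilde h(\cdot,0)$ is $h(\cdot,0)$ minus its mean.

(2) Let $h=R_kY$ solve $h_t=\oN_\nu(A_kh-Y)$ with $h(\cdot,0)=0$. Then $E_kR_kY-Y$ is
solenoidal. Hence $R_kY\in\JJ_k$ for solenoidal $Y$, and $R_kE_kh-h\in\JJ_k$ for every
$h$. These two facts give the two assertions.
\end{proof}

\subsection{The second linearization}

\begin{lem}\label{lem:second}
Let $\eta$ be a compactly-supported distribution that vanishes on
$\LL(\mu)\cap\mathcal N$. Then $\eta$ acts on $C^\infty(M\times\Omega\times I)$, and there
are potential fields $F_k$ with $\langle\eta,e^{ik\cdot x}h\rangle=F_k(E_kh)$. Moreover,
\begin{equation}\label{eq:bilinear}
F_{k+\kappa}\big(D^2h'\,E_\kappa h+D^2h\,E_kh'\big)=0
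\qquad\text{for all }h\in\JJ_\kappa,\ h'\in\JJ_k .
\end{equation}
\end{lem}

\begin{proof}
Let $\psi$ have compact support and agree on $\supp\mu$ with $T\phi$, for some smooth
$\phi(x,t)$. Then $L_0+\varepsilon\psi\in\LL(\mu)\cap\mathcal N$ for small $\varepsilon$,
so $\langle\eta,\psi\rangle=0$. The case $\phi=0$ shows that $\langle\eta,\psi\rangle$
depends only on the restriction of $\psi$ to $\supp\mu$. It does so continuously, by
Seeley's theorem. The general case shows that $\eta$ kills the trivial elements.

Expand a family from Corollary \ref{coro:families} as
\[L^\varepsilon=L_0+\varepsilon\ell_1+\varepsilon^2\ell_2+O(\varepsilon^3),\qquad
X_{L^\varepsilon}=\varepsilon X_1+\varepsilon^2X_2+O(\varepsilon^3).\]
Then $\eta$ kills $\ell_1$ and $\ell_2$, and $X_1,X_2$ are solenoidal. The identity
$EL=L_{vv}X_L$ gives
\[E\ell_1=X_1,\qquad E\ell_2=X_2+D^2\ell_1\,E\ell_1.\]
So the $k$-th Fourier coefficient of $\ell_1$ lies in $\JJ_k$, and its initial value is
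the $k$-th coefficient of $\ell^0$. Polynomials in $q$ are dense in $C^\infty(\Omega)$.
Taking real and imaginary parts and using Lemma \ref{lem:linear}(1), we see that $\eta$
kills $e^{ik\cdot x}\JJ_k$. Lemma \ref{lem:linear}(2) now provides $F_k$.

The relation $\langle\eta,\ell_2\rangle=0$ becomes
$\sum_kF_k\big([D^2\ell_1\,E\ell_1]_k\big)=0$, where the brackets denote Fourier
coefficients. By Lemma \ref{lem:linear}(1) the sum is finite, and it is a quadratic form
in $\ell^0$. Polarize it and extend it complex-bilinearly. This gives \eqref{eq:bilinear}
for polynomial initial values, and hence for all by continuity.
\end{proof}

We use \eqref{eq:bilinear} only when $h'$ is one of Hamel's Lagrangians,
\[h'(v,t)=\int_0^{k\cdot v}(k\cdot v-c)\,e^{-itc}\beta(c)\,dc,\qquad\beta\in C^\infty(\R).\]
Differentiation gives $E_kh'=0$ and
$D^2h'=e^{-itk\cdot v}\beta(k\cdot v)\,kk^\top$. So for each $k_0\in\Z^n$, the field
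$F=F_{k_0}$ satisfies
\begin{equation}\label{eq:hamel}
F\big(e^{-itk\cdot v}\beta(k\cdot v)\,(k\cdot E_\kappa h)\,k\big)=0
\qquad\text{whenever }k+\kappa=k_0,\ h\in\JJ_\kappa .
\end{equation}

\subsection{A support lemma}

For a generalized field $H$ and $\sigma\in\Cx$, put $H_\sigma(Y)=H(e^{-i\sigma t}Y)$,
where $Y\in C^\infty(\Omega;\Cx^n)$. This is an entire function of $\sigma$. Consequently,
if $H_\sigma$ vanishes on a relatively open set $O\subset\Omega$ for all $\sigma$ in an
interval, then $H$ vanishes on $O\times I$. With $U=\kappa\cdot v-\sigma$ and $g=g(v)$, we
have
\begin{equation}\label{eq:rayleigh}
E_\kappa(e^{-i\sigma t}Ug)=-ie^{-i\sigma t}U^2\nabla g.
\end{equation}
The substitution $h=Ug$ is the one Howard used for Rayleigh's equation \cite{howard}.

\begin{lem}\label{lem:support}
Let $\kappa\neq0$, and let $G,H$ be generalized fields with $H$ potential and
$G\circ E_\kappa=H\circ E_\kappa$. Let $O\subset\Omega$ be relatively open and connected,
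and suppose that it contains the maximum point or the minimum point of $\kappa\cdot v$ on
$\Omega$. If $G$ vanishes on $O\times I$, then so does $H$.
\end{lem}

\begin{proof}
By \eqref{eq:rayleigh}, $G_\sigma(U^2\nabla g)=H_\sigma(U^2\nabla g)$ for all $\sigma$ and
all smooth $g$.

We first show that $H_\sigma$ is locally square-integrable on $O$, up to $\partial\Omega$.
Let $Y$ be supported in a fixed compact subset of $O$. On a large circle $|\sigma|=R$ we
have $\operatorname{Re}(U^2/\sigma^2)\geq1/2$. Theorem \ref{thm:neumann} then gives $g$
such that $Y-U^2\nabla g$ is solenoidal. Near $\Omega\setminus O$, each derivative of
$\nabla g$ is bounded by $K\|Y\|_{L^2}$. Therefore
\[|H_\sigma(Y)|=|G_\sigma(U^2\nabla g)|\leq K\|Y\|_{L^2}.\]
By the maximum principle the bound $|H_\sigma(Y)|\leq K\|Y\|_{L^2}$ holds for
$|\sigma|\leq R$, and $R$ is arbitrarily large.

Suppose that $O$ contains the maximum point; the other case is symmetric. By strict
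convexity, for real $\sigma$ slightly below $\max\kappa\cdot v$ the cap
$\Gamma=\{v\in\Omega:U\geq0\}$ lies in $O$. The cap is convex, so $H_\sigma=\nabla f$ on
it, with $f\in H^1(\Gamma)$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$
on $[2,\infty)$. For smooth $\varphi$, the field
$U^2\nabla(\chi(U/\varepsilon)\varphi)$ is supported in $\Gamma$, so $H_\sigma$ kills it.
As $\varepsilon\to0$ it tends to $U^2\nabla\varphi$ in $L^2(\Gamma)$. Letting $\varphi$
tend to $\bar f$ in $H^1(\Gamma)$, we obtain
\[\int_\Gamma U^2|\nabla f|^2\,\nu\,dv=0.\]
Thus $H_\sigma$ vanishes on a fixed smaller cap for an interval of values of $\sigma$, and
hence for all $\sigma$.

Finally, let $\sigma$ be large and real. In the interior of $O$, the field $H_\sigma$ is
locally the gradient of a solution of $\dv(\nu U^2\nabla f)=0$, so it is analytic. That
interior is connected, so $H_\sigma$ vanishes there. Being locally square-integrable, it
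vanishes on $O$.
\end{proof}

\subsection{Characterization}

\begin{prop}\label{prop:rigidity}
Let $k_0\in\Z^n$, and let $F$ be a potential field that satisfies \eqref{eq:hamel}. There
are distributions $P(t)$ and $\tau(t)$, supported in $I$, such that
\begin{equation}\label{eq:classical}
F(Y)=\Big\langle P,\int_\Omega Y\,\nu\,dv\Big\rangle
-\Big\langle\tau,\int_\Omega v\cdot Y\,\nu\,dv\Big\rangle .
\end{equation}
\end{prop}

\begin{proof}
Let $\omega$ be a unit vector with rational direction, and put $s=\omega\cdot v$. Take
$k=r\omega\in\Z^n$ with $r$ large, and $\kappa=k_0-k$. Let $\Sigma$ be the open interval
between the values of $s$ at the two extreme points of $\kappa\cdot v$. As $r\to\infty$,
its endpoints tend to $\min_\Omega s$ and $\max_\Omega s$. For
$\beta\in C_c^\infty(\Sigma)$ define
\[G^\beta=\beta(s)\,\gamma\,\omega,\qquad\gamma=e^{-irts}\,\omega\cdot F .\]
By \eqref{eq:hamel}, $G^\beta\circ E_\kappa$ vanishes on $\JJ_\kappa$. By Lemma
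\ref{lem:linear}(2) it equals $H^\beta\circ E_\kappa$, where $H^\beta$ is potential and
depends linearly and continuously on $\beta$. In the rest of the proof $\sigma$ is large
and real, so that $U\neq0$ on $\Omega$.

\medskip\noindent\emph{Step 1: the interior.}
Suppose that $\supp\beta\subset[c_1,c_2]\subset\Sigma$. Lemma \ref{lem:support} applies to
both $\Omega\cap\{s<c_1\}$ and $\Omega\cap\{s>c_2\}$, so $H^\beta$ is supported in
$\{c_1\leq s\leq c_2\}$. Hence the Schwartz kernel of $\beta\mapsto H^\beta_\sigma$ is
supported on the hypersurface $\{(c,v):c=\omega\cdot v\}$. By Theorem \ref{thm:other}(3),
near any interior point with $s\in\Sigma$ we have
\[G^\beta_\sigma-H^\beta_\sigma=\sum_{j=0}^p\beta^{(j)}(s)\,W_j,\]
with vector distributions $W_j$ independent of $\beta$. By \eqref{eq:rayleigh}, and
because $H^\beta$ is potential,
\[\dv\Big(\nu U^2\sum_j\beta^{(j)}(s)W_j\Big)=0,\qquad
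\curl\sum_j\beta^{(j)}(s)W_j=\beta(s)\,\nabla\gamma_\sigma\wedge\omega .\]
These identities hold for all $\beta$. The coefficients of $\beta^{(p+1)}$ give
$\omega\cdot W_p=0$ and $\omega\wedge W_p=0$, so $W_p=0$. By descending induction all the
$W_j$ vanish, and so $\nabla\gamma_\sigma\wedge\omega=0$.

This holds for all large $\sigma$, so $\nabla(\omega\cdot F)\wedge\omega=0$ where
$s\in\Sigma$. Letting $r\to\infty$, we get the same identity in the whole interior of
$\Omega$. By density it holds for every unit vector $\omega$. A matrix for which every
real vector is an eigenvector is scalar, so $\partial_iF_j=-\tau\delta_{ij}$ for a
distribution $\tau$, where the $F_j$ are the components of $F$. Since $n\geq2$, for each
$j$ we can pick $i\neq j$, and then $\partial_j\tau=-\partial_i\partial_jF_i=0$. Thus
$F=P(t)-\tau(t)v$ in the interior.

The functional \eqref{eq:classical} is potential, since $P-\tau v$ is a gradient. It also
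satisfies \eqref{eq:hamel}, since $k$ times a function of $(k\cdot v,t)$ is a gradient and
$E_\kappa h$ is solenoidal. After subtracting it, we may assume that $F$ is supported on
$\partial\Omega\times I$. We must show that $F=0$.

\medskip\noindent\emph{Step 2: the leading boundary term.}
Let $z$ be the distance to $\partial\Omega$, and $\mathbf n=\nabla z$. If $F\neq0$, Theorem
\ref{thm:other}(3) gives, in normal coordinates,
\[F(Y)=\sum_{j=0}^pF^j\big(\partial_z^jY|_{z=0}\big),\qquad F^p\neq0.\]
Let $\xi(v,t)$ be a smooth field supported near $\partial\Omega$, with
$\xi\cdot\mathbf n=0$. The field $Z$ defined by
\[\nu Z_i=\sum_j\partial_j\big(z^{p+1}(\xi_i\mathbf n_j-\xi_j\mathbf n_i)\big)
=(p+1)z^p\xi_i+O(z^{p+1})\]
is solenoidal. So $F^p$ kills tangential fields, that is, $F^p=\alpha\,\mathbf n$ for a
scalar distribution $\alpha$ on $\partial\Omega\times\R$.

Apply Lemma \ref{lem:support} with $O$ the complement of
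$\{v\in\partial\Omega:s\in\supp\beta\}$. It shows that $H^\beta$ is supported on
$\partial\Omega\times I$.

Given $g_0\in C^\infty(\partial\Omega)$, there is a smooth $g$ such that $g=g_0$ and
$\partial_zg=0$ on $\partial\Omega$, and such that $\dv(\nu U^2\nabla g)$ vanishes to
infinite order there. Indeed, these conditions determine the Taylor coefficients of $g$ in
$z$, and Borel's lemma applies. The function $\dv(\nu U^2\nabla g)$ has zero integral.
Hence it equals $\dv(\nu Y)$ for a field $Y$ that vanishes to infinite order on
$\partial\Omega$. To construct $Y$, integrate along the normals in a collar and cut off;
what remains has compact support in the interior and zero integral, so it is the
divergence of a compactly-supported field.

Now $U^2\nabla g-Y$ is solenoidal, so
$G^\beta_\sigma(U^2\nabla g)=H^\beta_\sigma(Y)=0$. In other words,
\begin{equation}\label{eq:boundary}
F\big(e^{-it(\sigma+rs)}U^2\,\beta(s)\,(\omega\cdot\nabla g)\,\omega\big)=0.
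\end{equation}

\medskip\noindent\emph{Step 3: high frequencies.}
Let $\chi\in C^\infty(\partial\Omega)$ be supported in $\{s\in\Sigma\}$. For a real
parameter $\lambda$, take $g_0=\chi e^{-i\lambda s}$, and take $\beta$ equal to
$e^{i\lambda s}$ near the values of $s$ on $\supp\chi$. The recursion for $g$ gives
$\partial_z^jg|_{z=0}=\mathcal D_jg_0$, where $\mathcal D_j$ is a differential operator of
order at most $j$ on $\partial\Omega$. Its part of order $j$ is that of
$(-\Delta_{\partial\Omega})^{j/2}$ when $j$ is even, and is zero when $j$ is odd.

The exponentials $e^{\pm i\lambda s}$ cancel on $\partial\Omega$, so the left-hand side of
\eqref{eq:boundary} is a polynomial in $\lambda$ of degree at most $p+1$. Only $F^p$
contributes to the coefficient of $\lambda^{p+1}$, and only through the terms in which
every derivative produces a factor $\lambda$. These can be computed with frozen
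coefficients. Write $\omega\cdot\mathbf n=\cos\theta$ with $\theta\in[0,\pi]$. Then $g$ is
replaced by $g_0\cosh(\lambda z\sin\theta)$, and $\beta(s)\,\omega\cdot\nabla g$ by
\begin{multline*}
\lambda\chi\sin\theta\;e^{i\lambda z\cos\theta}
\big[\cos\theta\sinh(\lambda z\sin\theta)-i\sin\theta\cosh(\lambda z\sin\theta)\big]\\
=\tfrac12\lambda\chi\sin\theta\,
\big[e^{-i\theta}\exp(i\lambda ze^{-i\theta})-e^{i\theta}\exp(i\lambda ze^{i\theta})\big].
\end{multline*}
The $p$-th derivative at $z=0$ is
$-(i\lambda)^{p+1}\chi\sin\theta\,\sin((p+1)\theta)$. Therefore
\[\alpha\big(e^{-it(\sigma+rs)}U^2\chi\,\cos\theta\,\sin\theta\,\sin((p+1)\theta)\big)=0.\]
This holds for all such $\chi$ and all large $\sigma$. So $\alpha$ vanishes where
$s\in\Sigma$ and $\sin(2\theta)\sin((p+1)\theta)\neq0$. At any given point of
$\partial\Omega$, the second condition holds for a suitable rational direction $\omega$.
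The point is then not an extreme point of $s$, so the first condition holds for large $r$.
Hence $\alpha=0$, which contradicts $F^p\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The space $\CC(\mu)$ is closed and contains $\LL(\mu)$. Let $\eta$ vanish on
$\LL(\mu)\cap\mathcal N$, and let $L\in\CC(\mu)$. Expand $L=\sum e^{ik\cdot x}h_k$, with
convergence in $C^\infty(M\times\Omega\times I)$. By Lemma \ref{lem:second},
\[\langle\eta,L\rangle=\sum_kF_k(E_kh_k).\]
By Proposition \ref{prop:rigidity} and \eqref{eq:balance}, every term is zero. The
Hahn--Banach theorem gives the first assertion. The universal distributions thus form the
annihilator of $\CC(\mu)$. By the bipolar theorem, this is the weak* closure of the space
of point variations.
\end{proof}

\appendix
\section{Previous results}\label{sec:previous}

\begin{thm}[{The Neumann problem; see \cite[Chapters 5 and 6]{morrey}}]\label{thm:neumann}
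Let $D$ be the closure of a bounded, connected, smooth domain. Let $b$ be a smooth complex
matrix function on $D$ with positive-definite Hermitian part. Given $j\geq0$ and
$G,u\in H^j(D)$ with $\int u=0$, there is $f$, unique up to a constant, such that
\[\int_D(b\nabla f-G)\cdot\nabla\varphi=\int_Du\varphi
\qquad\text{for all }\varphi\in C^\infty(D).\]
It satisfies $\|\nabla f\|_{H^j}\leq K(\|G\|_{H^j}+\|u\|_{H^j})$. If $u=0$, then at a fixed
positive distance from $\supp G$ each derivative of $\nabla f$ is bounded by
$K\|G\|_{L^2}$, up to the boundary. The constants are uniform for $b$ in compact families.
If $b$ is analytic, local solutions of $\dv(b\nabla f)=0$ are analytic in the interior.
\end{thm}

\begin{thm}[Polynomial inequalities and approximation]\label{thm:polynomials}
For $u\in\PP_d$ we have $\|\nabla_xu\|\leq Kd\|u\|$ (Bernstein), and
$\|u\|_{C^j(M\times B)}\leq K_j(1+d)^{K_j}\|u\|_{C^0}$ for every $j$ (Bernstein and
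Markov). For each complex neighbourhood of $M\times B$ there are $K$ and $r>1$ with the
following property. Every holomorphic function bounded by $1$ on that neighbourhood is, on
$M\times B$, a sum $\sum u_d$ with $u_d\in\PP_d$ and $\|u_d\|\leq Kr^{-d}$.
\end{thm}

The last statement combines Fourier expansion in $x$ with the Bernstein--Walsh theorem in
$q$; see \cite{siciak}. With Cauchy's estimates in $t$, it gives convergent majorants for
functions that are analytic near $M\times B\times\{0\}$.

\begin{thm}\label{thm:other}
\begin{enumerate}
\item {\rm(Seeley \cite{seeley})} There is a continuous linear extension operator from
$C^\infty(B)$ to the smooth functions supported in any given larger ball.
\item {\rm(Smirnov \cite{smirnov})} The total variation of a finite, divergence-free vector
measure on $\R^n$ is a superposition of length measures of Lipschitz curves. In particular,
it vanishes on sets of zero one-dimensional Hausdorff measure.
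\item {\rm(Schwartz; \cite[Theorems 5.2.1 and 2.3.5]{hormander})} A continuous linear map
from test functions to distributions has a distribution kernel. A distribution supported on
a smooth hypersurface is locally a finite sum of transversal derivatives of distributions
on that hypersurface.
\end{enumerate}
\end{thm}

\end{document}
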